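# Spectral Target Encoding under Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral inference fits the beta prior of a hierarchical beta-binomial model by repeatedly matching its first two moments to the average posterior moments. We ask what it estimates when the number of observations of a category depends on the labels already seen. We assume that the beta model is correct, that every category is observed, and that a positive fraction of the categories are observed at least twice. In the limit of many categories, and for every stopping rule, we prove that the true prior is an attracting fixed point and that no other fixed point has an equal or larger concentration. Given an upper bound on the true concentration, a downward search then gives root-$J$ consistent estimates from $J$ categories, without knowledge of the sampling policy. The direction of the search matters. For certain rare-event priors and explore-then-commit policies, the iteration started from the Jeffreys prior is trapped at an arbitrarily small concentration, while the true one is arbitrarily large. The positive results rest on a new inequality for stopped Pólya urns.

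## 1 Introduction

Target encoding represents a category by a regularised estimate of its rate of positive labels (Micci-Barreca, 2001). With a beta prior on the rates, the regularisation is governed by a mean $\mu$ and a concentration $\nu$. Bouayad and Mihelich proposed to fit both by *spectral inference*: compute the first two posterior moments in each category, average them, take the beta distribution with these moments as the next prior, and repeat.

Their model treats the number of observations per category as given. In click prediction, one of their motivating applications, this number is often a response to the labels, since an advertisement that is clicked gets shown again. Empirical means are then biased (Shin et al., 2019), and the ordinary method of moments fails. For example, if a second label is requested only when the first is 0, the expected empirical rate is $\mu+\frac12\mathbb E[\pi(1-\pi)]$, where $\pi$ is the rate of the category.

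Likelihood inference is protected by the likelihood principle. Adusumilli et al. (2026) recently developed this point for empirical Bayes with adaptively sampled normal outcomes. They interpret marginal likelihood maximisation as posterior moment matching, and observe that the matching equations hold at the true prior under any sampling algorithm. This observation applies to spectral inference too, but it does not say that the true prior is an isolated solution, or that the iteration can find it. For a beta prior the likelihood matches $\log\pi$ and $\log(1-\pi)$, and the information inequality identifies the right solution. Spectral inference matches $\pi$ and $\pi^2$, so that argument is unavailable. It is an expectation-solution algorithm (Rosen et al., 2000; Elashoff and Ryan, 2004), and such algorithms have no general ascent property.

We therefore ask: *can a sampling policy mislead spectral inference?*

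The closest result that we know on the underlying probabilistic question is due to Kartik et al. (2021), in the line of Francetich and Kreps (2014). They show that a Bayesian expects data to move another Bayesian's posterior mean towards her own prior mean, when the priors are ordered by likelihood ratio and the experiment has monotone likelihood ratios. Our main difficulty is the case of two beta priors that are not ordered in this way. A different dependence, in which the popularity of a category depends directly on its unobserved rate, is studied by Hernández (2026) and is not covered here.

### Main contributions and results

Under a correct beta model, with a positive fraction of categories observed at least twice, we show that a policy can mislead spectral inference in one direction only.

In the limit of many categories, no stopping rule can create a false fixed point with $\nu$ at or above the true concentration (theorem 3.1), and none can make the true prior unstable (theorem 3.2). A short downward search from a known upper bound on the concentration thus makes spectral inference root-$J$ consistent under arbitrary policies, including bandit policies that couple the categories (theorem 3.4). On the other hand, an explore-then-commit policy can create a false fixed point below the true concentration, and can trap the recommended initialisation at a concentration close to zero (theorem 3.6).

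The main tool is an inequality for Pólya urns that holds for every stopping time (theorem 4.1). We prove it with an explicit special function.

### Organisation of the paper

Section 2 describes the model and the iteration. Section 3 states the results on spectral inference, and section 4 the urn inequality. All proofs are in the supplementary material, which follows the references.

### General notations

We write $\mathbb N$ for the non-negative integers and $DT$ for the Jacobian matrix of a map $T$. A fixed point is *attracting* if the Jacobian matrix there has spectral radius less than 1.

## 2 Spectral inference and adaptive sampling

We parametrise beta distributions by $\theta=(\mu,\nu)\in(0,1)\times(0,\infty)$, with shape parameters $\alpha=\mu\nu$ and $\beta=(1-\mu)\nu$. The rates $\pi_1,\dots,\pi_J$ of the categories are independent draws from the true prior $\theta_0=(\mu_0,\nu_0)$. Given the rates, the labels are independent Bernoulli variables.

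A category is in *state* $(a,b)$ if it has produced $a$ labels 1 and $b$ labels 0. For a state and a working prior $\theta$, we put

$$A=a+\alpha,\quad B=b+\beta,\quad N=A+B,\quad p=\frac AN,\quad q=\frac BN,\quad \tilde p=\frac{A+1}{N+2},\quad \tilde q=1-\tilde p. \tag{1}$$

A superscript 0 marks the same quantities computed from $\theta_0$. The first two moments of the posterior are

$$\Phi(A,B)=\Big(\frac AN,\ \frac{A(A+1)}{N(N+1)}\Big).$$

The map $\theta\mapsto\Phi(\theta):=\Phi(\alpha,\beta)$ is a diffeomorphism onto the convex set $\{(m_1,m_2):m_1^2<m_2<m_1\}$. Given final states $(a_j,b_j)$, one step of spectral inference (algorithm 2 of Bouayad and Mihelich) is the map $\hat T$ defined by

$$\Phi(\hat T\theta)=\frac1J\sum_{j}\Phi(a_j+\alpha,\ b_j+\beta). \tag{2}$$

With $n_j=a_j+b_j$, this step leaves $\mu$ unchanged exactly when $\mu$ equals

$$\hat\mu(\nu)=\sum_j\frac{a_j}{n_j+\nu}\Big/\sum_j\frac{n_j}{n_j+\nu}. \tag{3}$$

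A *sampling policy* repeatedly chooses a category and observes one new label from it, until it halts. Its decisions may use all past labels and external randomness, but not the rates. We assume that it halts almost surely and observes every category. Given the past, the next label of a category equals 1 with probability $p^0$.

To describe the limit of many categories, we consider one category and a *stopping rule*, that is, a possibly randomised stopping time $\tau\in\{1,2,\dots,\infty\}$ of its label sequence. A subscript $n$ refers to the state after $n$ labels. The population version of (2) is

$$\Phi(T_\tau\theta)=\mathbb E\,\Phi(A_\tau,B_\tau), \tag{4}$$

where the expectation is under $\theta_0$, and $\Phi(A_\infty,B_\infty)=(\pi,\pi^2)$.

We have $\Phi(A,B)=p\,\Phi(A+1,B)+q\,\Phi(A,B+1)$. Hence a new label $y$ changes $\Phi$ by

$$(y-p)\big(\Phi(A+1,B)-\Phi(A,B+1)\big)=\frac{y-p}{N+1}\,(1,2\tilde p). \tag{5}$$

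Summing and taking expectations gives

$$\Psi_\tau(\theta):=\Phi(T_\tau\theta)-\Phi(\theta)=\mathbb E\sum_{n<\tau}\frac{p_n^0-p_n}{N_n+1}\,(1,2\tilde p_n). \tag{6}$$

In particular, $\theta_0$ is a fixed point of $T_\tau$ for every $\tau$.

## 3 Fixed points and consistency

We first consider the population map. We assume $P(\tau\ge2)>0$, since a single label per category carries no information on $\nu$.

**Theorem 3.1.** *For every $\theta_0$ and every stopping rule with $P(\tau\ge2)>0$, the true prior is the only fixed point of $T_\tau$ with $\nu\ge\nu_0$. Moreover, if $\nu>\nu_0$ and $T_\tau(\mu,\nu)=(\mu,\nu')$, then $\nu'<\nu$.*

**Theorem 3.2.** *For every $\theta_0$ and every stopping rule with $P(\tau\ge2)>0$, the true prior is an attracting fixed point of $T_\tau$.*

**Remark 3.3.** *If $\tau$ is finite and independent of the labels, identification is elementary. The first component of $\Psi_\tau$ is $(\mu_0-\mu)\,\mathbb E[\tau/N_\tau]$. At $\mu=\mu_0$, the second is the difference of the second moments of the two priors, multiplied by $\mathbb E[\tau(\tau-1)/(N_\tau(N_\tau+1))]$. The false fixed points of $T_\tau$ found below are therefore caused by adaptivity.*

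Theorem 3.1 suggests approaching the true concentration from above, which leads to algorithm 1.

> **Data:** $(a_j,b_j)_{j\le J}$, an upper bound $\bar\nu$
> **Result:** $\hat\mu$, $\hat\nu$
> $K\leftarrow\lceil\log J\rceil$
> **for** $i=K,K-1,\dots,1$ **do**
> &emsp; $\nu\leftarrow i\bar\nu/K$; $\ \mu\leftarrow\hat\mu(\nu)$; $\ (\mu',\nu')\leftarrow\hat T(\mu,\nu)$
> &emsp; **if** $\nu'\ge\nu$ **then** leave the loop
> **end**
> **repeat until convergence** $(\mu,\nu)\leftarrow\hat T(\mu,\nu)$
>
> Algorithm 1: downward spectral inference

**Theorem 3.4.** *Fix $\theta_0$, $\bar\nu>\nu_0$ and $\eta\in(0,1]$. For each $J$, take any sampling policy that observes at least $\eta J$ categories at least twice. With probability tending to 1 as $J\to\infty$:*

1. *among the fixed points of $\hat T$ with $\nu\le\bar\nu$, there is a unique one, $\hat\theta$, of largest concentration;*
2. *$\hat\theta$ is attracting, and algorithm 1 converges to it geometrically, at a rate that does not depend on $J$.*

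*Moreover, $\hat\theta-\theta_0=O_P(J^{-1/2})$.*

**Remark 3.5.** *The sequence of policies is arbitrary, so the conclusions are uniform over policies. No bound on the $n_j$ is required. The algorithm uses only the final counts, and needs $O(\log J)$ passes over them to compute $\hat\theta$ within $1/J$.*

We now show that the search cannot be omitted. For an integer $k\ge2$, consider the following policy $\mathcal P_k$. Odd-numbered categories are observed once. Even-numbered categories are observed $k$ times, and those that have produced a label 1 are then observed up to a total of $k^2$ times.

**Theorem 3.6.** *Let $k$ be sufficiently large, $\mu_0=k^{-2}$ and $\nu_0\ge k^2$. Under $\mathcal P_k$, almost surely for all large $J$:*

1. *from any initial estimate with $\nu\le k^{1/4}/2$, in particular from the Jeffreys prior $(1/2,1)$, the iterates of $\hat T$ eventually remain in $\{\nu\le150/k\}$;*
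2. *$\hat T$ has a fixed point with $\nu<150/k$.*

*The same holds for $T_\tau$, where $\tau$ chooses between the odd and the even scheme by a fair coin.*

In the trap, a category seen once with label 1 is encoded by at least $1/(1+150/k)$. Its Bayes estimate is at most $2/k^2$. We have not optimised the constants, and we make no claim for moderate $k$.

**Remark 3.7.** *Theorem 3.4 applies to $\mathcal P_k$ with $\eta=1/3$. On typical data from this policy, $\hat T$ thus has at least two fixed points, and its behaviour depends on the initial estimate. The uniqueness and independence of initialisation asserted in theorem 3.3 of Bouayad and Mihelich therefore do not hold for arbitrary count data.*

## 4 An inequality for Pólya urns

Theorems 3.1 and 3.2 both rest on the following result.

**Theorem 4.1.** *Let $m\in(0,1)$ and $\sigma\ge0$, and let the working prior be $(\alpha,\beta)=(\alpha_0,\beta_0)+\sigma\,(m,1-m)$. Put*

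$$s=\max\Big(\frac\alpha m,\ \frac\beta{1-m}\Big),\qquad \tilde m=\frac{ms+1}{s+2}.$$

*Then every stopping rule with $P(\tau\ge2)>0$ satisfies*

$$\mathbb E\sum_{n<\tau}\frac{(p_n-m)(\tilde p_n-\tilde m)}{N_n^0\,(N_n+1)}>0. \tag{7}$$

Unless $m=1/2$, the summand is negative in a wedge between two lines of the $(a,b)$ plane. A stopping rule is free to continue inside the wedge and to stop outside it. The theorem says that the cost of reaching the wedge always exceeds the gain.

**Remark 4.2.** *For $\sigma>0$, (7) has a Bayesian reading. An observer with prior $\theta_0$ expects every such sequential experiment to increase the expectation of $(\pi-\tilde m)^2$ held by an observer with the more concentrated prior $\theta$. For $\nu<\nu_0$ there need be no quadratic function with this property, by theorem 3.6.*

The proof follows the special function method of Burkholder (1984). Our function is built from the posterior expectation of a Jacobi polynomial of degree two; see Diaconis et al. (2008) for the role of these polynomials in the beta-binomial model. The idea of squaring it is borrowed from fourth-moment inequalities for stopped Brownian motion (see Davis, 1976).

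## Conclusion and further directions

Under a correct beta model, adaptive sampling can give spectral inference false fixed points, but in the limit of many categories they all lie below the true concentration. The true prior stays attracting, and it can be recovered at the parametric rate by searching downward from an upper bound on $\nu_0$.

It would be useful to know for which priors some stopping rule creates a false fixed point, and whether the plain iteration, started at a large concentration, always avoids the trap. A multinomial target would require a new special function.

## References

K. Adusumilli, J. Gu, and J. Tao. Empirical Bayes for compound adaptive experiments. arXiv:2609.17158, 2026.

A. Bouayad and M. Mihelich. Spectral target encoding. Manuscript.

D. L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. *Annals of Probability*, 12(3):647–702, 1984.

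B. Davis. On the $L^p$ norms of stochastic integrals and other martingales. *Duke Mathematical Journal*, 43(4):697–704, 1976.

P. Diaconis, K. Khare, and L. Saloff-Coste. Gibbs sampling, exponential families and orthogonal polynomials. *Statistical Science*, 23(2):151–178, 2008.

M. Elashoff and L. Ryan. An EM algorithm for estimating equations. *Journal of Computational and Graphical Statistics*, 13(1):48–65, 2004.

A. Francetich and D. Kreps. Bayesian inference does not lead you astray… on average. *Economics Letters*, 125(3):444–446, 2014.

D. G. Hernández. When is simple target encoding optimal? Moment exactness for sparse categorical features, and the limits of estimating their information. arXiv:2611.37578, 2026.

N. Kartik, F. X. Lee, and W. Suen. Information validates the prior: a theorem on Bayesian updating and applications. *American Economic Review: Insights*, 3(2):165–182, 2021.

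D. Micci-Barreca. A preprocessing scheme for high-cardinality categorical attributes in classification and prediction problems. *ACM SIGKDD Explorations Newsletter*, 3(1):27–32, 2001.

O. Rosen, W. Jiang, and M. A. Tanner. Mixtures of marginal models. *Biometrika*, 87(2):391–404, 2000.

J. Shin, A. Ramdas, and A. Rinaldo. Are sample means in multi-armed bandits positively or negatively biased? In *Advances in Neural Information Processing Systems*, volume 32, 2019.

# Supplementary material

Auxiliary notations are local to each section.

## A Proof of theorem 4.1

### A.1 The special function

Fix $u,v>0$ and put

$$s=u+v,\qquad m=\frac us,\qquad \tilde m=\frac{u+1}{s+2},\qquad \delta=\tilde m-m=\frac{1-2m}{s+2}=\frac{1-2\tilde m}{s}.$$

For $A,B>0$, define $N,p,q,\tilde p,\tilde q$ as in (1), and let

$$x=A-u,\qquad b=B-v,\qquad t=x+b=N-s,\qquad L=N+2,\qquad e=\tilde p-\tilde m,$$

$$Z=N(p-m)=x-mt=\frac{xv-bu}{s},\qquad \tilde Z=Le=x-\tilde mt=\frac{x(v+1)-b(u+1)}{s+2}.$$

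Let $M$ be the expectation of $(\pi-\tilde m)^2-\tilde m(1-\tilde m)/(s+1)$ for $\pi\sim\mathrm{Beta}(A,B)$, that is,

$$M=\frac{A(A+1)}{N(N+1)}-2\tilde mp+\frac{\tilde mu}{s+1}.$$

Expansion gives three other expressions. With $c=u(u+1)v(v+1)/((s+1)(s+2))$,

$$M=\frac{c}{N(N+1)}\Big[\frac{A(A+1)}{u(u+1)}-\frac{2AB}{uv}+\frac{B(B+1)}{v(v+1)}\Big], \tag{8}$$

$$M=\frac{c}{N(N+1)}\Big[\frac{x(x-1)}{u(u+1)}-\frac{2xb}{uv}+\frac{b(b-1)}{v(v+1)}\Big], \tag{9}$$

$$(N+1)M=p\tilde Z-\tilde m\,\frac{sZ+x}{s+1}. \tag{10}$$

Subscripts $+$ and $-$ denote evaluation at $(A+1,B)$ and $(A,B+1)$. By (5),

$$M=pM_++qM_-,\qquad M_+-M_-=\frac{2e}{N+1}. \tag{11}$$

Finally, we define

$$U=\max(-M,0),\qquad W=\frac{s+2}{4}\,\frac{U^2}{pq},\qquad F=\frac{Z\tilde Z}{(N+1)L^2}.$$

**Lemma A.1.** *Suppose that $x\le0$ and $b\in\mathbb N$, or that $x\ge0$ and $b\ge0$. Then*

$$AW_++BW_-\le(N+1)(W+F), \tag{12}$$

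$$Z(W_+-W_-)\le W+F. \tag{13}$$

*Proof.* Inequality (12) is equivalent to

$$\Gamma:=(N+1)\Big[\frac{AU_+^2}{(A+1)B}+\frac{BU_-^2}{A(B+1)}\Big]-\frac{N^2U^2}{AB}\ \le\ \frac{4F}{s+2}. \tag{14}$$

*Step 1: the case $x\le0$, $b\in\mathbb N$.* By (9), $U=U_-=0$. Also $Z\le0$ and $\tilde Z\le0$, so $F\ge0$ and (13) holds.

At $(A+1,B)$, the bracket in (9) is at least $-|x|/(u(u+1))-2b/(uv)$. Therefore

$$U_+\le\frac{2(v+1)\,C}{(s+1)(s+2)(N+1)L},\qquad C=\frac{|x|v}{2}+b(u+1).$$

Since $A\le u$, and since either $b=0$ or $B\ge v+1$, we have

$$\frac{A}{A+1}\,C\le|x|v+bu=s|Z|,\qquad \frac{v+1}{B}\,C\le|x|(v+1)+b(u+1)=(s+2)|\tilde Z|.$$

It follows that

$$\Gamma\le\frac{s(v+1)}{(s+1)^2}\cdot\frac{4F}{s+2},$$

which gives (14).

From now on $x,b\ge0$. These hypotheses and both conclusions are invariant under the exchange $(A,u)\leftrightarrow(B,v)$. We may thus assume $u\le v$, so that $\delta\ge0$.

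*Step 2: proof of (12).* For real $X_\pm$ and $X=pX_++qX_-$, comparing coefficients gives

$$(N+1)\Big[\frac{AX_+^2}{(A+1)B}+\frac{BX_-^2}{A(B+1)}\Big]-\frac{N^2X^2}{AB}=\frac{N+1}{L}(X_+-X_-)^2-\frac{(\tilde qX_++\tilde pX_-)^2}{L\tilde p\tilde q}.$$

Take $X_\pm=M_\pm-\max(M,0)$. Then $X=-U$, $U_\pm\le|X_\pm|$, and

$$\tilde qX_++\tilde pX_-\le R:=\tilde qM_++\tilde pM_-.$$

With (11), this yields

$$\Gamma\le\frac{4e^2}{(N+1)L}-\frac{\min(R,0)^2}{L\tilde p\tilde q}. \tag{15}$$

Put $G=-(N+1)\,e(e+\delta)$ and $H=t\tilde p\tilde q\ge0$. Since $Z=(s+2)e+t(e+\delta)$,

$$\frac{4F}{s+2}=\frac{4e^2}{(N+1)L}-\frac{4GH}{(s+2)(N+1)^2L\tilde p\tilde q}. \tag{16}$$

If $G\le0$, then (14) follows. Assume that $G>0$, that is, $m<\tilde p<\tilde m$.

The mixture $\tilde q\,\mathrm{Beta}(A+1,B)+\tilde p\,\mathrm{Beta}(A,B+1)$ has mean $\tilde p$ and variance $\tilde p\tilde q/(N+1)$. Hence

$$R=e^2+\frac{\tilde p\tilde q}{N+1}-\frac{\tilde m(1-\tilde m)}{s+1}.$$

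Substituting $\tilde m(1-\tilde m)=\tilde p\tilde q-s\delta e+e^2$, we get

$$(s+1)(N+1)R=-(sG+H)<0.$$

By (15) and (16), it remains to check that

$$(s+2)(sG+H)^2-4(s+1)^2GH=\big(H-(s+2)G\big)\big((s+2)H-s^2G\big)$$

is non-negative. It suffices to show $(s+2)G\le H$. Now $L(\tilde p-m)=Z+1-2m$ and $(N+1)q\le B+1$, so it is enough to prove

$$(s+2)|\tilde Z|\,(Z+1-2m)\le tq\,(A+1). \tag{17}$$

- If $Z\le0$, then $(s+2)|\tilde Z|\le b(u+1)\le t(A+1)$ and $0<Z+1-2m\le1-m\le q$.
- If $Z\ge0$, then $(s+2)|\tilde Z|=(1-2m)t-(s+2)Z\le t(1-m-Z/N)=tq$ and $Z+1-2m\le A+1$.

This proves (17), and hence (12).

*Step 3: proof of (13) when $Z\tilde Z\ge0$.* Here $F\ge0$, and the case $Z=0$ is trivial. From (8),

$$\frac{M_+}{p_+q_+}-\frac{M_-}{p_-q_-}=\frac{N+1}{(s+1)(s+2)}\Big[\frac{v(v+1)}{B(B+1)}-\frac{u(u+1)}{A(A+1)}\Big]. \tag{18}$$

Note that $Z$ has the sign of $A/u-B/v$, and $\tilde Z$ has the sign of $(A+1)/(u+1)-(B+1)/(v+1)$. If $Z>0$, both (18) and $M_+-M_-$ are therefore non-negative. Then $U_+\le U_-$ and $U_+/(p_+q_+)\le U_-/(p_-q_-)$, whence $W_+\le W_-$. If $Z<0$, these inequalities are reversed. In both cases $Z(W_+-W_-)\le0$.

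*Step 4: proof of (13) when $Z\tilde Z<0$.* Since $Z-\tilde Z=\delta t\ge0$, we have $\tilde Z<0<Z$. Then

$$0<(s+2)|\tilde Z|=b-x-sZ\le B-A.$$

By (11), $U_+\le U_-+2|e|/(N+1)$. As $(A+1)B=A(B+1)+(B-A)$, the Cauchy–Schwarz inequality gives

$$\frac{U_+^2}{(A+1)B}\le\frac{U_-^2}{A(B+1)}+\frac{4e^2}{(N+1)^2(B-A)}.$$

Thus $W_+-W_-\le(s+2)e^2/(B-A)\le|e|/L$, and

$$Z(W_+-W_-)-F\le\frac{Z|e|}{L}+\frac{Z|e|}{(N+1)L}=\frac{Z|e|}{N+1}.$$

On the other hand, (10) and $x\ge Z$ give $(N+1)U\ge p|\tilde Z|+\tilde mZ$. The inequality of arithmetic and geometric means then gives

$$W\ge\frac{(u+1)\,Z|\tilde Z|}{q\,(N+1)^2}\ge\frac{Z|e|}{N+1}.$$

This proves (13). ∎

### A.2 Proof of the inequality

Take $(u,v)=s\,(m,1-m)$, with $s$ as in the theorem. Then $u\ge\alpha$ and $v\ge\beta$, with at least one equality. Exchanging the labels if necessary, we assume $v=\beta$.

Along the label sequence, $b=B-v$ is then the number of labels 0, so lemma A.1 applies at every state. Initially $x\le0$ and $b=0$, so $W_0=0$ by (9).

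Let $\lambda=N^0/N\in(0,1]$. We have $A=Z+mN$ and $A^0=Z+mN^0$, and likewise for $B$ with $-Z$ and $1-m$. Hence

$$A^0=\lambda A+(1-\lambda)Z,\qquad B^0=\lambda B-(1-\lambda)Z.$$

Adding $\lambda$ times (12) to $1-\lambda$ times (13) gives

$$A^0W_++B^0W_-\le(N^0+1)(W+F).$$

After division by $N^0(N^0+1)$, this says that

$$\frac{W_n}{N^0_n}-\sum_{i<n}\frac{F_i}{N_i^0}$$

is a supermartingale under $\theta_0$. It starts at 0 and $W\ge0$, so optional stopping gives

$$S_k:=\mathbb E\sum_{n<\min(\tau,k)}\frac{F_n}{N_n^0}\ge0\qquad\text{for all }k\ge1.$$

The summand in (7) is $w_nF_n/N_n^0$, where $w_n=1+2/N_n$ is deterministic and strictly decreases to 1. The summand is $O(n^{-2})$. By summation by parts, the left side of (7) equals

$$\sum_{k\ge1}(w_{k-1}-w_k)S_k+\lim_{k\to\infty}S_k.$$

If $x<0$ initially, then $S_1>0$. If $x=0$ initially, then $F_0=0$ and $F_1>0$ for both values of the first label, so $S_2>0$ because $P(\tau\ge2)>0$. This proves (7). ∎

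## B Proofs of theorems 3.1 and 3.2

Write $\Psi_\tau=(\Psi^1,\Psi^2)$.

### B.1 Proof of theorem 3.1

Let $\theta\ne\theta_0$ satisfy $\sigma:=\nu-\nu_0\ge0$ and $\Psi^1(\theta)=0$. In every state,

$$p^0-p=\frac{p\,(\beta-\beta_0)-q\,(\alpha-\alpha_0)}{N^0}.$$

If $\alpha-\alpha_0$ and $\beta-\beta_0$ were not both positive, this quantity would have a constant strict sign, and (6) would contradict $\Psi^1(\theta)=0$. So $\sigma>0$, $m=(\alpha-\alpha_0)/\sigma\in(0,1)$, and $p^0-p=\sigma(p-m)/N^0$. By (6) and theorem 4.1,

$$\Psi^2(\theta)=\Psi^2(\theta)-2\tilde m\Psi^1(\theta)=2\sigma\,\mathbb E\sum_{n<\tau}\frac{(p_n-m)(\tilde p_n-\tilde m)}{N_n^0(N_n+1)}>0.$$

The step thus keeps the mean and increases the second moment, which means that it decreases $\nu$. ∎

### B.2 Proof of theorem 3.2

All quantities are evaluated at $\theta=\theta_0$, and we drop the index 0 from the prior. By symmetry we assume $\mu\le1/2$. Put

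$$\tilde\mu=\frac{\alpha+1}{\nu+2},\qquad \delta=\tilde\mu-\mu=\frac{1-2\mu}{\nu+2},\qquad d=p-\mu,\qquad e=\tilde p-\tilde\mu,$$

$$\kappa_0=\frac{\nu}{2(\nu+1)},\qquad \Lambda=\frac{\nu\mu(1-\mu)}{2(\nu+1)^2},\qquad \langle f\rangle=\mathbb E\sum_{n<\tau}\frac{\nu f_n}{N_n(N_n+1)}.$$

*The Jacobian matrix.* We differentiate along $\partial_\mu$ and $-\nu\partial_\nu$. In moment space we use the coordinates $(m_1,\ m_2/2-\tilde\mu m_1)$, with $\tilde\mu$ held fixed. The derivatives of $\Phi$ and, by (6), of $-\Psi_\tau$ are

$$Q=\begin{pmatrix}1&0\\-\delta\kappa_0&\Lambda\end{pmatrix},\qquad S=\begin{pmatrix}\langle1\rangle&\langle d\rangle\\ \langle e\rangle&\langle de\rangle\end{pmatrix}.$$

The derivative of the right side of (4) is $V=Q-S$, and $DT_\tau$ is similar to $Q^{-1}V$.

We also compute $V$ directly from (4). From here on, symbols outside $\langle\cdot\rangle$ refer to the final state. Put

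$$\rho=\frac\nu N,\qquad \rho'=\frac{\nu}{N+1},\qquad \kappa=\frac{\nu(2N-\nu)}{2N(N+1)},$$

all equal to 0 if $\tau=\infty$. Let $\bar\rho=\mathbb E\rho$, $\bar\kappa=\mathbb E\kappa$, $c=\mathbb E[\rho d]$ and $c'=\mathbb E[\rho'd]$. Using $m_2=p^2+pq/(N+1)$, we find

$$V=\begin{pmatrix}\bar\rho&c\\c'-\delta\bar\kappa&V_{22}\end{pmatrix},\qquad V_{22}=\mathbb E\Big[\rho'd^2-\delta\kappa d+\frac{\nu pq}{2(N+1)^2}\Big].$$

A monic real quadratic $\chi$ has both roots in the open unit disc if $\chi(1)>0$, $\chi(-1)>0$ and $\chi(0)<1$. We therefore have to prove

$$\det S>0,\qquad \det(Q+V)>0,\qquad \det V<\Lambda.$$

We shall use the following facts:

$$\mathbb Ed=0,\quad d\ge-\mu,\quad \mathbb Ed^2\le\frac{\mu(1-\mu)}{\nu+1},\quad \kappa_0\rho\le\kappa\le\kappa_0,\quad \delta\mu\kappa_0\le\frac{\nu+1}{\nu+2}\Lambda. \tag{19}$$

The first and third hold because $p=\mathbb E[\pi\mid\text{data}]$. The bound $\kappa\le\kappa_0$ follows from $N(N+1)-(2N-\nu)(\nu+1)=\tau(\tau-1)$. The others are immediate.

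*First condition.* Let $m=\langle p\rangle/\langle1\rangle\in(0,1)$. For every constant $\tilde m$,

$$\det S=\langle1\rangle\,\big\langle(p-m)(\tilde p-\tilde m)\big\rangle.$$

This is positive by theorem 4.1 with $\sigma=0$. The same theorem with $m=\mu$, for which $\tilde m=\tilde\mu$, gives $\langle de\rangle>0$. Hence $V_{22}<\Lambda$.

*Second condition.* By (19), $\mathbb E[\kappa d]=\mathbb E[(\kappa_0-\kappa)(-d)]\le\mu(\kappa_0-\bar\kappa)$. It follows that

$$\Lambda+V_{22}\ge\frac{\Lambda}{\nu+2}+\delta\mu\bar\kappa+\mathbb E[\rho'd^2].$$

Since $\tau\ge1$, we have $\rho^2\le\rho'\le1$. Thus $c^2$ and $c'^2$, and hence $cc'$, are at most $\mathbb E[\rho'd^2]$. Also $c\ge-\mu\bar\rho$. Therefore

$$\det(Q+V)=(1+\bar\rho)(\Lambda+V_{22})-cc'+\delta c(\bar\kappa+\kappa_0)\ge\frac{\Lambda}{\nu+2}+\delta\mu(\bar\kappa-\kappa_0\bar\rho)>0.$$

*Third condition.* We have $c=\mathbb E[(1-\rho)(-d)]\le\mu(1-\bar\rho)$, so

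$$\delta\bar\kappa c\le\frac{\nu+1}{\nu+2}\,\Lambda(1-\bar\rho).$$

Let $g=1-(\nu+1)(\nu+2)/(N(N+1))\in[0,1]$. Then $g^2\le g\le1-\rho^2\le2(1-\rho)$. As $\mathbb Ed=0$,

$$c-c'=-\frac{\nu}{(\nu+1)(\nu+2)}\,\mathbb E[gd].$$

By the Cauchy–Schwarz inequality and (19),

$$-cc'\le\frac{(c-c')^2}{4}\le\frac{\nu}{(\nu+1)(\nu+2)^2}\,\Lambda(1-\bar\rho)<\frac{\Lambda(1-\bar\rho)}{\nu+2}.$$

Altogether,

$$\det V=\bar\rho V_{22}-cc'+\delta\bar\kappa c<\bar\rho\Lambda+(1-\bar\rho)\Lambda=\Lambda.\qquad∎$$

## C Proof of theorem 3.4

*Step 1: a compact family of population maps.* Let $\mathcal A$ be the set of non-negative arrays $o=(o_{ab})_{a,b\in\mathbb N}$ with $\sum_{a+b=n}o_{ab}\le1$ for all $n$. It is compact and metrisable in the product topology. On $\mathcal K=[0,1]\times[\nu_0/2,\bar\nu]$, define

$$\Psi_o(\theta)=\sum_{a,b}o_{ab}\,\frac{p^0-p}{N+1}\,(1,2\tilde p).$$

The functions $p^0-p$ and $(1,2\tilde p)/(N+1)$, and each of their derivatives in $\theta$, are $O(1/(a+b+1))$ uniformly on $\mathcal K$. Hence $o\mapsto\Psi_o$ is continuous from $\mathcal A$ to $C^1(\mathcal K)$.

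Let $\mathcal O\subset\mathcal A$ be the compact set defined by $o_{00}=1$, $o_{10}+o_{01}\ge\eta$, and

$$o_{ab}\le p^0_{a-1,b}\,o_{a-1,b}+q^0_{a,b-1}\,o_{a,b-1}\qquad\text{for }(a,b)\ne(0,0), \tag{20}$$

where terms with a negative index are 0. For $o\in\mathcal O$, consider the rule that continues from $(a,b)$ with probability equal to the ratio of the two sides of (20), taken to be 0 if both vanish. It requests a label in state $(a,b)$ with probability $o_{ab}$. Thus $\Psi_o=\Psi_\tau$ for a stopping rule with $P(\tau\ge2)\ge\eta$. We write $T_o$ for the corresponding map.

*Step 2: approximation.* Let $\hat o_{ab}$ be the fraction of categories from which the policy requests a label in state $(a,b)$. Then $\hat o\in\mathcal A$. Summing (5) over all observed labels $y_i$, we get

$$\hat\Psi:=\Phi\circ\hat T-\Phi=\Psi_{\hat o}+\Xi,\qquad \Xi(\theta)=\frac1J\sum_i\frac{y_i-p_i^0}{N_i+1}\,(1,2\tilde p_i),$$

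where the index $i$ refers to the state in which $y_i$ is requested.

The $y_i-p_i^0$ are martingale differences, and each category requests at most one label at each value of $a+b$. So $\Xi$ and its derivatives up to order three have second moments $O(1/J)$, uniformly on $\mathcal K$. The Sobolev embedding $H^3(\mathcal K)\subset C^1(\mathcal K)$ gives

$$\|\Xi\|_{C^1(\mathcal K)}=O_P(J^{-1/2}). \tag{21}$$

The fraction of categories that reach $(a,b)$ is at least $\hat o_{ab}$. It differs from the right side of (20), evaluated at $\hat o$, by a martingale term with second moment $O(1/J)$. Each inequality (20) therefore holds for $\hat o$ up to $o_P(1)$, and the other two constraints hold exactly. By compactness, the distance from $\hat o$ to $\mathcal O$ tends to 0 in probability. Consequently,

$$\min_{o\in\mathcal O}\|\hat\Psi-\Psi_o\|_{C^1(\mathcal K)}\to0\quad\text{in probability}. \tag{22}$$

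*Step 3: the largest fixed point.* For $o\in\mathcal O$, the first component of $\Psi_o$ is affine in $\mu$, with slope $-\mathbb E[\tau/N_\tau]\le-1/(1+\bar\nu)$. Its root $\mu_o(\nu)$ lies in $(0,1)$. Put $h_o(\nu)=\Psi_o^2(\mu_o(\nu),\nu)$. We have $h_o(\nu_0)=0$, and section B.1 gives $h_o>0$ on $(\nu_0,\bar\nu]$. In the notation of section B.2,

$$h_o'(\nu_0)=\frac{2\det S}{\nu_0\langle1\rangle}>0.$$

By compactness of $\mathcal O$, there are $\varepsilon,c>0$ such that, for all $o\in\mathcal O$,

$$h_o'\ge c\ \text{ on }[\nu_0-\varepsilon,\nu_0+\varepsilon],\qquad h_o\ge c\ \text{ on }[\nu_0+\varepsilon,\bar\nu].$$

The first component of $\hat\Psi$ is also affine in $\mu$, with the same bound on its slope. Its root is $\hat\mu(\nu)$, which lies in $(0,1)$ as soon as both labels have occurred. The fixed points of $\hat T$ correspond to the zeros of $\hat h(\nu)=\hat\Psi^2(\hat\mu(\nu),\nu)$.

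By (22), with probability tending to 1, $\hat h$ satisfies the two bounds above with $c/2$, and $\hat h(\nu_0-\varepsilon)<0$. Then $\hat h$ has exactly one zero $\hat\nu$ in $[\nu_0-\varepsilon,\bar\nu]$. On this interval it is negative below $\hat\nu$ and positive above. This proves claim 1, with $\hat\theta=(\hat\mu(\hat\nu),\hat\nu)$.

Since $\Psi_{\hat o}(\theta_0)=0$, (21) gives $\hat\Psi(\theta_0)=O_P(J^{-1/2})$. The bounds on the slopes then show successively that $\hat\mu(\nu_0)-\mu_0$, $\hat h(\nu_0)$, $\hat\nu-\nu_0$ and $\hat\mu(\hat\nu)-\mu_0$ are $O_P(J^{-1/2})$.

*Step 4: convergence of the algorithm.* By theorem 3.2, the matrices $DT_o(\theta_0)$, $o\in\mathcal O$, form a compact set of matrices with spectral radius less than 1. Hence there is an integer $\ell$ such that $\|DT_o(\theta_0)^\ell\|\le1/4$ for all $o\in\mathcal O$.

The maps $T_o$ all fix $\theta_0$ and form a compact family in $C^1$ near that point. By (22), there is thus a fixed ball centred at $\theta_0$ on which $\|D(\hat T^\ell)\|\le1/2$, with probability tending to 1. As $\hat\theta\to\theta_0$, the point $\hat\theta$ is attracting, and every orbit starting in the concentric ball of half the radius converges to it geometrically.

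Finally, the test $\nu'\ge\nu$ in algorithm 1 is equivalent to $\hat h(\nu)\le0$. With probability tending to 1, the loop is therefore left at a point $(\hat\mu(\nu),\nu)$ with $0\le\hat\nu-\nu<\bar\nu/K$. Since $K\to\infty$, this point lies in the smaller ball. This proves claim 2. ∎

## D Proof of theorem 3.6

Let $r\in[1/2,2/3]$ be the fraction of odd categories, and $\epsilon$ the fraction of labels 1 among them. Let $\gamma$ be the average of $a_j/n_j$ over the even categories.

For an even category, $a_j/n_j=a_j/k^2$. Given its rate $\pi$, it is continued with probability at most $k\pi$. Since $\mathbb E\pi^2\le\mu_0^2+\mu_0/\nu_0\le2\mu_0/k^2$,

$$\mathbb E\frac{a_j}{n_j}\le\frac{k\mu_0+k^3\,\mathbb E\pi^2}{k^2}\le\frac{3\mu_0}{k}.$$

By the strong law of large numbers, almost surely for all large $J$,

$$\frac1{2k^2}\le\epsilon\le\frac2{k^2},\qquad \gamma\le\frac{4\epsilon}{k}, \tag{23}$$

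and some category contains both labels. We use nothing else about the data. The argument therefore also applies to $T_\tau$, with expectations in place of averages.

*One step of the iteration.* Write $(\mu',\nu')=\hat T(\mu,\nu)$, $y=\mu/\epsilon$ and $y'=\mu'/\epsilon$. Suppose that $\nu\le k^{1/4}$. The average posterior mean $g$ over the even categories satisfies

$$g\le\gamma+\frac{\mu\nu}{k}\le\frac{\epsilon\,(4+y\nu)}{k}.$$

For large $k$, it follows that

$$y'\le\frac23\cdot\frac{y\nu+1}{\nu+1}+\frac{4+y\nu}{k}\le\frac34\max(y,1). \tag{24}$$

Put $z=(1-\mu)(y\nu+1)+(1-\epsilon)y$ and $\Delta=\nu z+(\nu+2)(1-\epsilon)$. The average posterior of the odd categories is $\epsilon\,\mathrm{Beta}(\alpha+1,\beta)+(1-\epsilon)\,\mathrm{Beta}(\alpha,\beta+1)$. Under this distribution, the expectation $E_1$ of $\pi(1-\pi)$ and the variance $V_1$ of $\pi$ are

$$E_1=\frac{\epsilon\nu z}{(\nu+1)(\nu+2)},\qquad V_1=\frac{E_1}{\nu+1}+\frac{\epsilon(1-\epsilon)}{(\nu+1)^2}=\frac{\epsilon\Delta}{(\nu+1)^2(\nu+2)}.$$

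Now $\nu'$ is the ratio of $\mathbb E[\pi(1-\pi)]$ to $\mathrm{Var}(\pi)$ under the average posterior of all categories. The numerator is at most $rE_1+(1-r)g$, and the denominator is at least $rV_1$. So $\nu'\le(E_1+g)/V_1$. Using $\Delta\ge(1-\epsilon)(y\nu+2)\ge(y\nu+4)/4$, we obtain

$$\nu'\le\nu+\frac{\nu\,\big(z-(\nu+2)(1-\epsilon)\big)}{\Delta}+\frac{8(\nu+1)^3}{k}. \tag{25}$$

For large $k$, (25) gives $\nu'\le\nu+2$.

If moreover $y\le3/4$, then $z\le\frac78(\nu+2)$ and $\Delta\le(\nu+1)(\nu+2)$. As $\epsilon\le1/16$ for large $k$, (25) then gives

$$\nu'\le f(\nu):=\nu-\frac{\nu}{16(\nu+1)}+\frac{8(\nu+1)^3}{k}. \tag{26}$$

The function $f$ is increasing, and $f(\nu)<\nu$ if and only if $128(\nu+1)^4<k\nu$. For large $k$ this holds at $\nu=150/k$ and at $\nu=k^{1/4}$. By convexity it holds on the whole interval between them.

*Claim 1.* Initially $y\le2k^2$ by (23), and $\nu\le k^{1/4}/2$. By (24), we reach $y\le3/4$ in $O(\log k)$ steps. During these steps $\nu$ grows by $O(\log k)$, so it stays below $k^{1/4}$ for large $k$.

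The region $\{y\le3/4,\ \nu\le k^{1/4}\}$ is invariant by (24) and (26). In it, the successive values of $\nu$ are bounded by the iterates of $f$ started at $k^{1/4}$. These decrease to a limit smaller than $150/k$.

*Claim 2.* Take $\mu=\hat\mu(\nu)$, so that $y'=y$. For $\nu\le k^{1/4}$, (24) forces $y\le3/4$. By (26), $\nu'<\nu$ at $\nu=150/k$.

As $\nu\to0$, a category containing both labels keeps the average posterior expectation of $\pi(1-\pi)$ bounded away from 0, while the variance is at most $1/4$. Hence $\nu'>\nu$ for small $\nu$. The intermediate value theorem gives a fixed point with $\nu<150/k$. ∎
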